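# Accelerating SAGA by Step Sizes Alone: A Nearly Optimal Rate for Quadratic Sums and a Faster Rate for All Composite Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGA minimises a sum of $n$ smooth convex terms with condition number $\kappa$ in $O((n+\kappa)\log(1/\epsilon))$ iterations, and no constant step size improves the dependence on $\kappa$. We show that a deterministic step size schedule does, with the update, the gradient table and the uniform sampling unchanged. On quadratic sums we obtain $\tilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$, which matches the lower bound for incremental gradient methods up to logarithmic factors. With a switching rule, the same rate holds asymptotically whenever the terms are twice differentiable at the solution, also under non-degenerate L1 regularisation. For all strongly convex composite problems, a second schedule gives $\tilde O((n+n^{0.214}\kappa^{0.787})\log(1/\epsilon))$.

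## 1 Introduction

Incremental gradient methods for finite sums come in two kinds. The simple ones need about $n+\kappa$ iterations to halve the error. The accelerated ones need about $n+\sqrt{n\kappa}$, and use momentum or a stronger oracle. We ask how much of this gap SAGA [1] can close when only its step size may change.

We minimise
$$F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
over $\mathbb R^d$. Every $f_i$ is convex with $L$-Lipschitz gradient, and $h$ is proper, closed and convex. Outside Appendix B, $F$ is $\mu$-strongly convex with minimiser $x^*$, and $\kappa=L/\mu$. The main theorem of Defazio, Bach and Lacoste-Julien [1] assumes that every $f_i$ is $\mu$-strongly convex, and gives the factor $1-1/(2(n+\kappa))$ per iteration.

Section 2 describes our schedules and their rates. Section 3 compares them with earlier work, and Section 4 covers implementation. In Section 5 we prove that the factor $\kappa$ can be replaced, up to logarithms, by $\sqrt{n\kappa}$ on quadratic sums and by $n^{0.214}\kappa^{0.787}$ on the whole class of [1].

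## 2 Algorithm

The method keeps an iterate $x^k$ and a table $y_1^k,\dots,y_n^k$, with $y_i^0=f_i'(x^0)$.

> **SAGA with step sizes $\gamma_k\ge0$.**
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Form $v^k=f_i'(x^k)-y_i^k+\frac1n\sum_{s} y_s^k$, and overwrite entry $i$ with $f_i'(x^k)$.
> 3. Set $x^{k+1}=\operatorname{prox}^h_{\gamma_k}(x^k-\gamma_kv^k)$.

Here $\operatorname{prox}^h_\gamma(w)$ minimises $h(x)+\|x-w\|^2/(2\gamma)$. A step of size zero updates the table, leaves $x$ in place, and counts as an iteration.

Put
$$m=n(1+\ln n),\qquad \theta=\frac{\ln 2}{\ln(1+\sqrt2)}\approx0.7864 .$$
For an integer $j\ge1$, let $q_j$ be the largest power of two dividing $j$. If $j=\sum_r j_r2^r$ in binary, let $\alpha_j=\frac12\sum_r j_r(-\frac12)^r$.

> **Schedules, in units of $1/L$.** We write $\mathrm{rest}(R)$ for $\lceil n\ln R\rceil$ zero steps. The parameter $K\ge0$ controls the noise.
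>
> **Short block $\mathcal S_0(K)$.** Let $\gamma=1/(48K+120)$ and $B_0=m$. While $B_k>1/4$, take the step $\gamma_k=\min\{\gamma,B_k/(8n)\}$ and set $B_{k+1}=B_k-\gamma_k$. At the first $r$ with $B_r\le1/4$, perform $\mathrm{rest}(n/\gamma^2)$ and take the last step $\gamma_r=B_r$.
>
> **Chebyshev cycle $\mathcal C_\ell$, $\ell\ge2$.** Let $N=2^\ell$ and $K=c_0\ell^{22}$, where the absolute constant $c_0$ is fixed in Section 5. Run $N$ copies of $\mathcal S_0(K)$. Between copies $j$ and $j+1$, perform $\mathrm{rest}(3K^2m^2q_j^4)$ and take one step
> $$b_j=\tfrac m4\,|\sin\pi\alpha_j|^{-(2-2/\ell)}.$$
>
> **Silver block $\mathcal S_l(K)$, $l\ge1$.** Let $\eta_l=\frac1{l(l+1)}$, $a_l=\sqrt{2-\eta_l}-1$, $\Sigma_0=m$ and $\Sigma_l=(2+a_l)\Sigma_{l-1}$. Run in order
> $$\mathcal S_{l-1}(K),\quad \mathrm{rest}\big(2(K+1+\eta_l^{-1})\Sigma_{l-1}^2\big),\quad\text{one step }a_l\Sigma_{l-1},\quad \mathcal S_{l-1}\big(\tfrac K4+\tfrac1{2\eta_l}\big).$$

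We measure progress with the Lyapunov function
$$\Psi=\|x-x^*\|^2+\frac1{4L^2}\sum_i\|y_i-f_i'(x^*)\|^2 .$$
Its initial value has a bound of the same form as in [1]:
$$\Psi^0\le\|x^0-x^*\|^2+\frac n{2L}\big[f(x^0)-f(x^*)-\langle f'(x^*),x^0-x^*\rangle\big].$$

When $f$ is quadratic and $h=0$, repeating a suitable Chebyshev cycle gives (Theorem 1)
$$\mathbb E\|x^{tN_1}-x^*\|^2\le4^{-t}\Psi^0,\qquad N_1=O\big((m+\sqrt{m\kappa})\ln^{29}(2+\kappa/m)\big).$$
For general $f$ and $h$, repeating a suitable silver block gives (Theorem 2)
$$\mathbb E\|x^{tN_2}-x^*\|^2\le2^{-t}\Psi^0,\qquad N_2=O\big(m+m^{1-\theta}\kappa^\theta\big).$$
Switching between the two gives $\|x^k-x^*\|^2=O(2^{-k/N_1})$ almost surely under a regularity condition at $x^*$ (Corollary 1). When $h=0$, this condition holds for almost every linear perturbation of any problem in our class.

## 3 Related Work

The table lists the gradient evaluations needed to halve the error, with logarithms omitted.

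| Method | Problems | Momentum | Cost |
|---|---|---|---|
| SAGA, constant step [1–4] | composite | no | $n+\kappa$ |
| Full gradient, silver steps [14, 15] | composite | no | $n\kappa^\theta$ |
| Full gradient, Chebyshev steps [11] | quadratic | no | $n\sqrt\kappa$ |
| Accelerated incremental methods [7–9] | composite | yes | $n+\sqrt{n\kappa}$ |
| **SAGA, Theorem 1** | quadratic | no | $n+\sqrt{n\kappa}$ |
| **SAGA, Theorem 2** | composite | no | $n+n^{1-\theta}\kappa^\theta$ |

### SAGA with a constant step

Later analyses improved the constants and the admissible step sizes [2–5], and gave high-probability bounds [6]. No such analysis can remove the linear dependence on $\kappa$. Take every $f_i(x)=\frac\mu2x_1^2+\frac L2x_2^2$, with $h=0$ and $x^0=(1,1)$. The direction $v^k$ is unbiased, so for any constant $\gamma$,
$$\mathbb E\|x^k\|^2\ge\|\mathbb Ex^k\|^2=(1-\gamma\mu)^{2k}+(1-\gamma L)^{2k}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}.$$
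Our table potential is of the kind used in [2]. The local linearisation behind Corollary 1 was developed for constant steps in [26].

### Accelerated methods

The rate $n+\sqrt{n\kappa}$ is attained with momentum [7–9], or with proximal operators of the $f_i$ [10]. Lan and Zhou [7] prove that randomised incremental methods whose iterates stay in the span of the sampled gradients need $\Omega((n+\sqrt{n\kappa})\log(1/\epsilon))$ evaluations in high dimension. Their hard instance is quadratic, so Theorem 1 is optimal among such methods up to logarithms. On the full composite class, Theorem 2 remains slower than the momentum methods.

### Chebyshev steps

Chebyshev step sizes for quadratics go back to Young [11]. Stable dyadic orderings are due to Lebedev and Finogenov [12], and Agarwal, Goel and Zhang [13] bounded their response to additive noise. Our ordering and our use of dyadic sub-products follow these works.

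SAGA has a further difficulty: an amplified error generates new noise, which is amplified in turn. We control this feedback by lowering the exponent in $b_j$ slightly below 2 and summing over all chains of amplifications.

### Silver steps

The silver schedule and the recursive gluing of certificates are due to Altschuler and Parrilo [14]. They were extended to proximal gradient descent in [15] and to the relaxed proximal point method in [18]. Our block inequality is a stochastic analogue of the composable inequalities in [16, 17]. As in [16, Lemma 3.5], we compare a block both with the point before the long step and with its own endpoint. Comparing the last iterate with each earlier one is an idea of Shamir and Zhang [25].

The exponent $\theta$ is optimal for gradient descent with predetermined steps [19, 20]. That method is SAGA with $n=1$, so no predetermined schedule improves the exponent in Theorem 2 for all $n$. We do not prove a matching lower bound for each $n>1$. Long steps with stochastic gradients are studied in [21–23]; see also [24].

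## 4 Implementation

- The work and storage per iteration are those of ordinary SAGA. Both schedules can be generated in advance from $n$, $L$ and $\mu$. Appendix B removes $\mu$ from the silver schedule.
- Theorems 1 and 2 concern the iterates at the ends of cycles. A long step may increase the objective.
- The constants and the power of the logarithm are not optimised, and are too large for practical use as they stand. Our claims concern complexity, and we report no experiments.

## 5 Theory

We divide $F$ by $L$, so that $L=1$. A *block* is a finite list of steps ending with a positive one. Statements about a block hold for any fixed initial iterate and any initial table. We apply them conditionally when these are random. The subscripts "in" and "out" mark the two ends of a block, and $\mathbb E_k$ is expectation given the past.

Define $e_k=v^k-f'(x^k)$ and
$$D(z,x)=f(z)-f(x)-\langle f'(x),z-x\rangle,$$
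$$H(x,z)=\frac1n\sum_i\|f_i'(x)-f_i'(z)\|^2,\qquad T_k(z)=\frac1n\sum_i\|y_i^k-f_i'(z)\|^2 .$$
We use the standard facts
$$H(x,z)\le2D(z,x),\quad H(x,x^*)\le2[F(x)-F(x^*)],\quad T_k(x)\le2T_k(z)+2H(x,z),\tag{1}$$
$$\mathbb E_ke_k=0,\quad \mathbb E_k\|e_k\|^2\le T_k(x^k),\quad \mathbb E_kT_{k+1}(z)=\big(1-\tfrac1n\big)T_k(z)+\tfrac1nH(x^k,z).\tag{2}$$
The first is [27, Thm. 2.1.5], averaged over $i$. The second follows from it because $-f'(x^*)\in\partial h(x^*)$. A step taken from $x$ never increases $T(x)$, and $\mathrm{rest}(R)$ at $x$ divides its expectation by at least $R$.

To each positive step we attach a model value and a subgradient:
$$\Phi_k=\min_z\Big\{f(x^k)+\langle v^k,z-x^k\rangle+h(z)+\frac{\|z-x^k\|^2}{2\gamma_k}\Big\},$$
$$g^{k+1}=f'(x^{k+1})+\frac{x^k-x^{k+1}}{\gamma_k}-v^k\in\partial F(x^{k+1}).$$
For a block, with sums taken over its positive steps, put
$$B=\sum\gamma_k,\qquad M=\sum\gamma_ke_k,\qquad V=\mathbb E\|M\|^2=\sum\gamma_k^2\mathbb E\|e_k\|^2,$$
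$$W(z)=\mathbb E\sum\gamma_kD(z,x^k),\quad U=\mathbb E\sum\gamma_k[\Phi_k-F(x_{\rm out})],\quad \Delta=\tfrac12B^2\mathbb E\|g_{\rm out}\|^2-U .$$

The following five lemmas are proved in Appendix A.

**Lemma 1.** *For every block, every $z\in\operatorname{dom}h$ and every $c\in\mathbb R^d$,*
$$U+B\,\mathbb E[F(x_{\rm out})-F(z)]+W(z)+\tfrac12\mathbb E\|x_{\rm out}-z\|^2\le\tfrac12\|x_{\rm in}-z\|^2,\tag{3}$$
$$U\le\tfrac12\mathbb E\|x_{\rm in}-x_{\rm out}\|^2+\mathbb E\langle M,x_{\rm out}-c\rangle.\tag{4}$$

**Lemma 2.** *For all $l\ge0$, $K\ge0$ and $z\in\mathbb R^d$, the block $\mathcal S_l(K)$ satisfies*
$$\Delta+KV+\tfrac n2\mathbb ET_{\rm out}(x_{\rm out})\le\tfrac13W(z)+\tfrac n8T_{\rm in}(z).\tag{5}$$
*For $l=0$, we may replace $V$ by the larger quantity $\tilde V=m^2\sum_{k=0}^r\gamma_k^2\mathbb E\|e_k\|^2/B_k^2$.*

**Lemma 3.** *The block $\mathcal S_0(K)$ has $O(m(K+1))$ iterations, and $\mathcal S_l(0)$ has $O(m2^l)$. The steps of $\mathcal S_l(K)$ sum to $\Sigma_l\ge\frac34m(1+\sqrt2)^l$.*

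For the Chebyshev cycle, let $J$ be the matrix with $J_{ij}=q_j^2/(j-i)^2$ for $0\le i<j\le N$, and zeros elsewhere.

**Lemma 4.** *We have $b_j\le mq_j^2$. There is an absolute constant $c\ge1$ such that, with $\Gamma=c\ell^9$, for all $\lambda\ge0$ and $0\le i<j\le N$,*
$$\frac{q_j^2\,m\lambda}{1+m\lambda}\prod_{i<s<j}e^{-m\lambda}|1-b_s\lambda|\le\Gamma\,(J+J^2)_{ij}.$$

**Lemma 5.** *With $\Lambda=28\ell$, we have $(J^s)_{0N}\le\Lambda^s$ for all $s\ge1$.*

We fix $c_0$ so that the Chebyshev cycle uses $K=(8\Gamma\Lambda^2)^2$. Adding (3) and (5) gives the inequality on which both theorems rest:
$$\mathbb E\Big[\|x_{\rm out}-z\|^2+2B\big(F(x_{\rm out})-F(z)\big)+B^2\|g_{\rm out}\|^2+nT_{\rm out}(x_{\rm out})\Big]+2KV\le\|x_{\rm in}-z\|^2+\tfrac n4T_{\rm in}(z).\tag{6}$$
For $l=0$ it also holds with $\tilde V$. At $z=x^*$ its right side is $\Psi_{\rm in}$.

**Theorem 1.** *Let $f$ be quadratic, and let $h$ be zero or the indicator of an affine subspace. The individual $f_i$ need not be quadratic. For an absolute constant $c_1$, the cycle $\mathcal C_\ell$ satisfies*
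$$\mathbb E\Psi_{\rm out}\le c_1\ell^{26}\,16^{-\ell}(1+\kappa/m)^2\,\Psi_{\rm in}.$$
*For the least $\ell\ge2$ making this factor at most $1/4$, the cycle has $N_1=O\big((m+\sqrt{m\kappa})\ln^{29}(2+\kappa/m)\big)$ iterations.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace parallel to $\operatorname{dom}h$. Let $A=\Pi f''\Pi$, acting on that subspace, so its eigenvalues lie in $[1/\kappa,1]$. For $x\in\operatorname{dom}h$ and $\xi=x-x^*$, the shortest subgradient of $F$ at $x$ is $A\xi$. A step maps $\xi$ to $(I-\gamma_kA)\xi-\gamma_k\Pi e_k$.

Let $x_j=x^*+\xi_j$ be the output of the $j$th short block, and let $t_j$ be the value of $\mathbb ET(x_j)$ at that moment. Put $G_j=mq_j^2(\mathbb E\|A\xi_j\|^2)^{1/2}$. The polynomial $P(\lambda)=\prod_{k=0}^r(1-\gamma_k\lambda)$ of a short block lies in $[0,e^{-m\lambda}]$ for $\lambda\in[0,1]$. Write
$$\xi_1=\zeta_0,\qquad \xi_{j+1}=P(A)(I-b_jA)\xi_j+\zeta_j\quad(1\le j<N),\tag{7}$$
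and define
$$z_j^2=\mathbb E\|(I+mA)\zeta_j\|^2+nt_{j+1}/K .$$
Applying (6) to the first block at $x^*$ gives $z_0^2\le2\Psi_{\rm in}$.

We first bound $z_j$ for $j\ge1$. Let $R=3K^2m^2q_j^4$, and let $e$ be the noise of the step $b_j$, so that $\mathbb E\|e\|^2\le t_j/R$. With $k$ running over the short block that follows,
$$\zeta_j=-b_jP(A)\Pi e-\sum_k\gamma_k\prod_{s>k}(I-\gamma_sA)\,\Pi e_k .$$
These terms are orthogonal in mean square. On $[0,1]$ we have $(1+m\lambda)P(\lambda)\le1$ and
$$(1+m\lambda)\prod_{s>k}(1-\gamma_s\lambda)\le e^{1/4}(1+m\lambda)e^{-B_k\lambda}\le e^{1/4}m/B_k .$$
Hence $\mathbb E\|(I+mA)\zeta_j\|^2\le b_j^2t_j/R+2\tilde V$.

Now apply (6) to that block with $z=x_j$. By convexity, its first two terms sum to at least $-m^2\|A\xi_j\|^2$. The block starts at $x_j-b_j(A\xi_j+\Pi e)$, so
$$2K\tilde V+nt_{j+1}\le(m^2+b_j^2)\,\mathbb E\|A\xi_j\|^2+(b_j^2+n/4)\,t_j/R .$$
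Using $b_j\le mq_j^2$ and $t_j\le Kz_{j-1}^2$, we obtain
$$z_j^2\le 2G_j^2/K+t_j/K^2\le(2G_j^2+z_{j-1}^2)/K.\tag{8}$$

We next control the feedback between $z_j$ and $G_j$. Put $S_j=\sum_{i<j}z_i(J+J^2)_{ij}$. Unrolling (7), Minkowski's inequality and Lemma 4 give $G_j\le\Gamma S_j$. The term $i=j-1$ shows that $q_j^2z_{j-1}\le S_j$. Therefore (8) gives $z_j\le\delta S_j$ for $1\le j<N$, where
$$\delta=2\Gamma/\sqrt K=1/(4\Lambda^2).$$
Substituting repeatedly, and then using Lemma 5,
$$S_N\le z_0\sum_{s\ge0}\delta^s\big[(J+J^2)^{s+1}\big]_{0N}\le z_0\sum_{s\ge0}\delta^s(2\Lambda^2)^{s+1}=4\Lambda^2z_0 .$$

Since $q_N=N$, we have $\mathbb E\|A\xi_N\|^2\le\Gamma^2S_N^2/(m^2N^4)$ and $nt_N\le KS_N^2/N^4$. Also $\|\xi_N\|\le\kappa\|A\xi_N\|$ and $H(x_N,x^*)\le\langle\xi_N,A\xi_N\rangle\le\kappa\|A\xi_N\|^2$. By (1) and $\Gamma^2\le K$,
$$\mathbb E\Psi_{\rm out}\le\Big(\kappa^2+\frac{n\kappa}2\Big)\mathbb E\|A\xi_N\|^2+\frac n2t_N\le\frac{32K\Lambda^4(1+\kappa/m)^2}{N^4}\Psi_{\rm in}.$$
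This is the first claim.

The least admissible $\ell$ satisfies $\ell=O(\ln(2+\kappa/m))$ and $N=O(\ell^{6.5}\sqrt{1+\kappa/m})$. Each short block and each rest has $O(mK)$ iterations. The cycle therefore has $O(mKN)$ iterations, which gives the stated $N_1$. ∎

**Theorem 2.** *For general $f$ and $h$, every block $\mathcal S_l(0)$ satisfies $\mathbb E\Psi_{\rm out}\le\Psi_{\rm in}$. If $\Sigma_l\ge\kappa$, then*
$$\mathbb E\Psi_{\rm out}\le\tfrac12\Psi_{\rm in}.$$
*For the least such $l$, the block has $N_2=O(m+m^{1-\theta}\kappa^\theta)$ iterations.*

*Proof.* Take $z=x^*$ in (6), with $B=\Sigma_l\ge n$. By (1),
$$nT_{\rm out}(x_{\rm out})+2B[F(x_{\rm out})-F(x^*)]\ge\tfrac n2T_{\rm out}(x^*).$$
This proves the first claim. If $B\ge\kappa$, strong convexity gives $B\|g_{\rm out}\|\ge\|x_{\rm out}-x^*\|$. The left side of (6) is then at least $2\mathbb E\Psi_{\rm out}$. By Lemma 3, the least such $l$ has $2^l=O(1+(\kappa/m)^\theta)$. ∎

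Call a problem *regular* if every $f_i'$ is differentiable at $x^*$, $h$ is polyhedral, and $-f'(x^*)$ lies in the relative interior of $\partial h(x^*)$. For $h=0$ only differentiability is needed. In that case, subtracting $\langle c,x\rangle$ from every $f_i$ makes the problem regular for almost every $c$. Indeed, the points of non-differentiability form a null set by Rademacher's theorem, and so does their image under the Lipschitz map $f'$.

To switch between the schedules we monitor
$$\mathcal R=\|x-\operatorname{prox}^h_1(x-f'(x))\|^2+T(x),$$
at a cost of $n$ extra gradients per cycle. Phase $i=1,2,\dots$ first repeats the block of Theorem 2 until $\mathcal R\le4^{-i}$. It then repeats the cycle of Theorem 1. The phase ends if $\mathcal R>2^{-i-t}$ after the $t$th such cycle.

**Corollary 1.** *On a regular problem, this rule gives $\sup_k2^{k/N_1}\|x^k-x^*\|^2<\infty$ almost surely.*

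*Proof.* Let $\mathcal V$ be the orthogonal complement of the subspace parallel to $\partial h(x^*)$, with orthogonal projection $\Pi$. As $h$ is polyhedral, $\partial h(x^*+\xi)=\partial h(x^*)$ for small $\xi\in\mathcal V$. For each $\gamma>0$ and all small $w$, the relative interior condition then gives
$$\operatorname{prox}^h_\gamma(x^*-\gamma f'(x^*)+w)=x^*+\Pi w .$$

For each of its finitely many index sequences, the cycle is therefore differentiable at the optimal state. Its derivative is the same cycle applied to the quadratics $\frac12\langle\xi,f_i''(x^*)\xi\rangle$, constrained to $\mathcal V$. That problem is $\mu$-strongly convex, because $h$ is locally affine along $\mathcal V$. By Theorem 1 there is an $r>0$ such that the original cycle satisfies $\mathbb E\Psi_{\rm out}\le\Psi_{\rm in}/2$ whenever $\Psi_{\rm in}\le r$.

Let $x^+=\operatorname{prox}_1^h(x-f'(x))$. Non-expansiveness gives $\|x-x^+\|\le2\|x-x^*\|$. At $x^+$ there is a subgradient of norm at most $2\|x-x^+\|$, so $\|x-x^*\|\le(1+2\kappa)\|x-x^+\|$. With (1), this shows that $\Psi/C\le\mathcal R\le C\Psi$ for some $C=C(n,\kappa)$.

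The first part of each phase ends almost surely, by Theorem 2. Suppose $C2^{-i}\le r$. In the second part, $2^t\Psi$ stopped at the end of the phase is a non-negative supermartingale. It starts at no more than $C4^{-i}$, and exceeds $2^{-i}/C$ if the phase ends. So phase $i$ ends with probability at most $C^22^{-i}$.

Almost surely, then, some phase never ends, and in it $\Psi\le C2^{-t}$ after $t$ cycles. Each iteration is a Lipschitz map fixing the optimal state, so the iterates within a cycle obey the same bound up to a constant. ∎

## A Lemmas

**Proof of Lemma 1.** The function minimised in $\Phi_k$ is $1/\gamma_k$-strongly convex, with minimiser $x^{k+1}$. So on every sample path, for all $z\in\operatorname{dom}h$,
$$\gamma_k[\Phi_k-F(z)+D(z,x^k)]+\tfrac12\|x^{k+1}-z\|^2\le\tfrac12\|x^k-z\|^2+\gamma_k\langle e_k,z-x^k\rangle.\tag{9}$$
Summing and taking expectations gives (3). For (4), sum with $z=x_{\rm out}$, drop $D\ge0$, and use $\mathbb E\langle e_k,c-x^k\rangle=0$. ∎

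**Lemma 6.** *Suppose all steps of a block are at most $1/4$. Then each positive step satisfies*
$$\Phi_k-F(x^{k+1})\ge\gamma_k\big[\tfrac12\|g^{k+1}\|^2+H(x^k,x^{k+1})-\|e_k\|^2\big].\tag{10}$$
*If moreover $g\in\partial F(x_{\rm in})$, then*
$$U\le\tfrac12B^2\|g\|^2,\qquad B\,\mathbb E[F(x_{\rm in})-F(x_{\rm out})]\ge2U+W(x_{\rm in})-V.\tag{11}$$

*Proof.* Write $x$ and $x^+$ for the two iterates. Put $u=(x-x^+)/\gamma_k$ and $\delta=f'(x^+)-f'(x)$. Then $g^{k+1}=u+\delta-e_k$, and
$$\Phi_k-F(x^+)=-D(x^+,x)-\gamma_k\langle e_k,u\rangle+\tfrac{\gamma_k}2\|u\|^2 .$$
Since $-\gamma_k\langle u,\delta\rangle=D(x^+,x)+D(x,x^+)$, we get
$$\Phi_k-F(x^+)-\tfrac{\gamma_k}2\|g^{k+1}\|^2=D(x,x^+)-\tfrac{\gamma_k}2\|\delta-e_k\|^2 .$$
As $\|\delta\|^2\le H(x,x^+)\le2D(x,x^+)$, the right side is at least $(\frac12-\gamma_k)H(x,x^+)-\gamma_k\|e_k\|^2$. This proves (10).

Inequality (3) at $z=x_{\rm in}$, together with convexity, gives
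$$U\le\mathbb E\big[B\langle g,x_{\rm in}-x_{\rm out}\rangle-\tfrac12\|x_{\rm in}-x_{\rm out}\|^2\big]\le\tfrac12B^2\|g\|^2.$$

For the last claim, let $\hat x^k$ be exact proximal gradient descent with the same start and the same steps. Gradient steps and proximal maps are non-expansive, so
$$\mathbb E\|x^{k+1}-\hat x^{k+1}\|^2\le\mathbb E\|x^k-\hat x^k\|^2+\gamma_k^2\mathbb E\|e_k\|^2 .$$
By Cauchy–Schwarz, $\mathbb E\langle M,x_{\rm out}-\hat x_{\rm out}\rangle\le V$. Now add (3) at $z=x_{\rm in}$ to (4) at $c=\hat x_{\rm out}$. ∎

**Proof of Lemma 2 for $l=0$.** Number the positive steps $0,\dots,r$. Let $t_k=\mathbb ET_k(x^k)$, where $T_r$ is taken before the rest, and let $t'$ be the corresponding value after the rest. Put
$$\beta_k=\min\{\gamma,B_k/(8n)\},\qquad X_k=t_k/B_k^2,\qquad \bar X=\sum_{k=0}^r\beta_kX_k .$$
The $\beta_k$ are non-increasing, and $\beta_k\le\gamma_k$. Since $B_r>7/32$, we have $\beta_r\ge\gamma/n$. Hence
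$$\mathbb E\|e_r\|^2\le t'\le\gamma^2t_r/n\le\gamma\beta_rX_r,\qquad \tilde V/m^2\le\gamma\bar X.\tag{12}$$

Let $U_s$ and $V_s$ be the values of $U$ and $V$ for the steps $s,\dots,r$. Set $z_0=z$, set $z_s=x^s$ for $s\ge1$, and put $W_s=\mathbb E\sum_{k\ge s}\gamma_kD(z_s,x^k)$. For $1\le s\le r$, Lemma 6 gives
$$\begin{aligned}U_{s-1}&=U_s+\gamma_{s-1}\mathbb E[\Phi_{s-1}-F(x^s)]+\gamma_{s-1}\mathbb E[F(x^s)-F(x_{\rm out})]\\&\ge U_s+\gamma_{s-1}^2\Big(\frac{U_s}{B_s^2}-\mathbb E\|e_{s-1}\|^2\Big)+\frac{\gamma_{s-1}}{B_s}(2U_s+W_s-V_s).\end{aligned}$$
The total coefficient of $U_s$ is $B_{s-1}^2/B_s^2$.

Put $\omega_0=m^{-2}$ and $\omega_s=B_s^{-2}-B_{s-1}^{-2}$, so that $\sum_{s\le k}\omega_s=B_k^{-2}$. The number $\gamma_{s-1}/(B_sB_{s-1}^2)$ equals $\omega_sB_s/(B_s+B_{s-1})$, which lies in $[\omega_s/3,\omega_s/2]$. Dividing by $B_{s-1}^2$ therefore gives
$$\frac{U_{s-1}}{B_{s-1}^2}\ge\frac{U_s}{B_s^2}-\frac{\gamma_{s-1}^2\mathbb E\|e_{s-1}\|^2}{B_{s-1}^2}+\frac{\omega_s}3W_s-\frac{\omega_s}2V_s .$$
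For the last step, (10) and (1) give
$$U_r/B_r^2\ge\tfrac12\mathbb E\|g_{\rm out}\|^2+\tfrac12\mathbb ET_{\rm out}(x_{\rm out})-t'-\mathbb E\|e_r\|^2 .$$
We sum these inequalities, using $\sum_{s\ge1}\omega_sV_s\le\tilde V/m^2$ and (12):
$$\frac{\Delta+K\tilde V}{m^2}+\frac12\mathbb ET_{\rm out}(x_{\rm out})\le\Big(K+\frac52\Big)\gamma\bar X-\frac13\sum_{s\ge1}\omega_sW_s.\tag{13}$$

It remains to bound $\bar X$. Define
$$Y_k=\sum_{s\le k}\omega_s\mathbb EH(x^k,z_s),\qquad Z_k=\sum_{s\le k}\omega_s\mathbb ET_k(z_s),$$
and let $\bar Y$ and $\bar Z$ be their sums with weights $\beta_k$. By (1), $X_k\le2Y_k+2Z_k$ and $\bar Y\le2\sum_{s\ge0}\omega_sW_s$. By (2) and $\omega_{k+1}B_{k+1}^2\le1/(4n)$, for $k<r$,
$$Z_{k+1}\le\big(1-\tfrac1n\big)Z_k+\tfrac1nY_k+\tfrac1{4n}X_{k+1}.$$
Multiplying by $\beta_{k+1}\le\beta_k$ and summing gives $\bar Z\le n\gamma Z_0+\bar Y+\bar X/4$. Consequently
$$\bar X\le8\bar Y+4n\gamma Z_0\le16\sum_{s\ge0}\omega_sW_s+4n\gamma\,T_{\rm in}(z)/m^2 .$$
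Since $(K+\frac52)\gamma=\frac1{48}$, the terms with $s\ge1$ cancel in (13). Multiplying by $m^2\ge n$ gives (5) with $\tilde V$. ∎

**Proof of Lemma 2 for $l\ge1$.** We use induction on $l$, for all $K$ at once. Write $a=a_l$, $\eta=\eta_l=1-2a-a^2$, $\rho=2+a$ and $B=\Sigma_{l-1}$. Subscripts 1 and 2 refer to the two sub-blocks.

The first sub-block ends at $x$, with subgradient $g/B$. The long step has noise $\varepsilon/B$ and model value $\Phi$, and lands at $w$. Put
$$u=\frac{x-w}a,\quad s=w-x_{\rm out},\quad P=B\,\mathbb E[F(x)-\Phi],\quad Q=B\,\mathbb E[\Phi-F(x_{\rm out})].$$
Then $U=U_1+U_2+P+(1+a)Q$, and so
$$\Delta-\Delta_1-\rho^2\Delta_2=(\rho^2-1)U_2-P-(1+a)Q-\tfrac12\mathbb E\|g\|^2 .$$

Let $W_2$ be the expected value of $W(x)$ for the second sub-block. We combine five inequalities:

| Inequality | Source | Weight |
|---|---|---|
| $U_2-P-Q\le-W_2-\mathbb E[\frac12\lVert s\rVert^2+a\langle u,s\rangle]$ | (3), $z=x$ | $\rho$ |
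| $U_2\le\mathbb E[\frac12\lVert s\rVert^2+\langle M_2,u-s\rangle]$ | (4), $c=w-u$ | $\rho-\eta$ |
| $Q\le\mathbb E[\frac a2\lVert u\rVert^2+\langle u,s\rangle-\langle\varepsilon,au+s\rangle]$ | (9) for the long step, $z=x_{\rm out}$ | $1$ |
| $P\le\mathbb E[a\langle g+\varepsilon,u\rangle-\frac a2\lVert u\rVert^2]$ | $g/B-f'(x)\in\partial h(x)$ | $1+a$ |
| $0\le\mathbb E\langle g+\varepsilon-u,u\rangle$ | monotonicity of $\partial h$ at $x$ and $w$ | $\eta+a$ |

All weights are positive, and $2\rho-\eta=\rho^2-1$. Collecting terms gives
$$\Delta-\Delta_1-\rho^2\Delta_2\le-\rho W_2+\mathbb E\Big[\langle(\rho-\eta)M_2+\varepsilon,u-s\rangle-\tfrac\eta2\|u-s\|^2-a\langle\varepsilon,u\rangle-\tfrac12\|g-u\|^2\Big].$$
We have $\mathbb E\langle\varepsilon,g\rangle=\mathbb E\langle\varepsilon,M_2\rangle=0$. Two uses of Young's inequality now give
$$\Delta\le\Delta_1+\rho^2\Big(\Delta_2+\frac{V_2}{2\eta}\Big)-\rho W_2+\frac1\eta\mathbb E\|\varepsilon\|^2.\tag{14}$$

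Let $t$ and $t'$ be the values of $\mathbb ET(x)$ before and after the rest. Then $\mathbb E\|\varepsilon\|^2\le B^2t'$ and $V\le V_1+V_2+B^2t'$. Since $4\le\rho^2\le6$, the induction hypothesis for the second sub-block at $z=x$ gives
$$\rho^2\Big(\Delta_2+\frac{V_2}{2\eta}\Big)+KV_2+\frac n2\mathbb ET_{\rm out}(x_{\rm out})\le\rho^2\Big(\frac{W_2}3+\frac{nt'}8\Big)\le\rho W_2+B^2t'.$$
Together with (14), this bounds the left side of (5) by
$$\Delta_1+KV_1+(K+1+\eta^{-1})B^2t'\le\Delta_1+KV_1+t/2 .$$
The induction hypothesis for the first sub-block completes the proof, because its $W(z)$ is at most that of the whole block. ∎

**Proof of Lemma 3.** A short block has at most $m/\gamma$ steps of size $\gamma$. It also has $O(n\ln(4m))$ decaying steps, a rest of length $O(n\ln(n/\gamma^2))$, and one last step. The total is $O(m(K+1))$.

The rest inserted at level $l$ has length $O(m(K+l))$. So $\mathcal S_l(K)$ has at most $m(p_lK+p_l')$ iterations, where
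$$p_l=\tfrac54p_{l-1}+O(1),\qquad p_l'=2p_{l-1}'+O(l^2p_{l-1}).$$
Thus $p_l=O((5/4)^l)$. Since $\sum l^2(5/8)^l$ converges, $p_l'=O(2^l)$.

Finally, $2+a_l\ge(1+\sqrt2)(1-\eta_l/4)$ and $\sum_l\eta_l=1$. This gives the bound on $\Sigma_l$. ∎

**Proof of Lemma 4.** Let $p=2-2/\ell$, and let $C$ denote absolute constants. For odd $j$ we have $\alpha_j\in(\frac16,\frac23)$, and in general $\alpha_{2j}=-\alpha_j/2$. Therefore
$$\frac1{2q_j}\le|\sin\pi\alpha_j|\le\frac{2\pi}{3q_j},\tag{15}$$
which gives $b_j\le mq_j^2$.

Let $I=\{i+1,\dots,j-1\}$ and $\nu=|I|$. The claim is immediate if $\nu=0$. Otherwise, let $s_*$ be the unique element of $I$ with the largest $q_s$, and call this value $q_*$. It suffices to prove
$$\min\{1,m\lambda\}\prod_{s\in I}e^{-m\lambda}|1-b_s\lambda|\le C\ell^9\,\nu^{-2}(1+q_*^2/\nu^2),\tag{16}$$
because $q_j^2/\nu^2\le4J_{ij}$ and $q_j^2q_*^2/\nu^4\le J_{is_*}J_{s_*j}$. Put $\sigma=(m\lambda/4)^{1/p}$ and $\tau_s=\sigma/|\sin\pi\alpha_s|$, so that $b_s\lambda=\tau_s^p$.

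*The case $\sigma\ge1$.* Here $|1-\tau_s^p|\le4\sigma^2q_s^2$. Counting the multiples of each power of two in $I$ gives $\prod_Iq_s\le2^\nu q_*$. The product in (16) is thus at most $q_*^2(16\sigma^2e^{-4\sigma})^\nu\le q_*^2e^{-\nu}$, which suffices.

*The case $\sigma=\sin\phi<1$.* Put $X=\nu\sigma$. We always have $|1-\tau^p|\le|1-\tau^2|$. For $\tau\ge e$, this bound improves by the factor $\tau^{p-2}\le e^{-2/\ell}$. By (15), $\tau_s\ge e$ whenever $q_s\sigma\ge6$, and at least $X/12-1$ elements of $I$ satisfy this. Hence
$$\prod_I|1-\tau_s^p|\le e^{1-X/(6\ell)}\prod_I|1-\tau_s^2|.\tag{17}$$

Consider a dyadic interval $\{aM,\dots,aM+M-1\}$, where $M$ is a power of two and $a\ge1$. Modulo 1, its values $\alpha_s$ form the grid $\pm\alpha_a/M+\{0,\frac1M,\dots,\frac{M-1}M\}$. We use the identities
$$\sin^2x-\sin^2\phi=\sin(x-\phi)\sin(x+\phi),\qquad \prod_{r=0}^{M-1}\sin\Big(x+\frac{\pi r}M\Big)=2^{1-M}\sin Mx .$$
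With (15), they give
$$\prod_{s=aM}^{aM+M-1}|1-\tau_s^2|=\Big|1-\frac{\sin^2M\phi}{\sin^2\pi\alpha_a}\Big|\le1+4q_a^2\min\{1,M\sigma\}^2 .$$

Let $\chi(M)=1+4\min\{1,M\sigma\}^2$ and $w(M)=\max\{1,M\sigma\}$. We split $I$ at $s_*$.

- The part below $s_*$ is a union of dyadic intervals of strictly increasing sizes, each with $a$ odd. An interval of size $M$ contributes at most $\chi(M)$.
- The part from $s_*$ onwards is a union of dyadic intervals of sizes $M_1>M_2>\cdots$. With $M_0=q_*\ge M_1$, the $t$th has $q_a=M_{t-1}/M_t$. It contributes at most $\chi(M_{t-1})\,w(M_{t-1})^2/w(M_t)^2$.

The ratios telescope. With $M$ running over powers of two,
$$\prod_I|1-\tau_s^2|\le5\,w(q_*)^2\prod_{M\le\nu}\chi(M)^2\le C(1+X)^5w(q_*)^2 .$$
In the last step, the factors with $M\sigma<1$ have bounded product. There are at most $1+\log_2(1+X)$ others, each at most 25.

Finally, $w(q_*)^2\le(1+X)^2(1+q_*^2/\nu^2)$. Since $\nu^{2-p}\le N^{2/\ell}=4$, we also have $m\lambda=4X^p/\nu^p\le16(1+X)^2/\nu^2$. Combining these bounds with (17) and $(1+X)^9e^{-X/(6\ell)}\le C\ell^9$ proves (16). ∎

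**Proof of Lemma 5.** Set $q_0=N$. For $i<j$, consider the chains $i=j_0<\dots<j_{s+1}=j$ whose $s$ interior points all have $q\le\min\{q_i,q_j\}$. Sum $J_{ij}^{-1}\prod_tJ_{j_{t-1}j_t}$ over these chains, and let $Y_s$ be the maximum of this sum over all pairs $i<j$. Then $Y_0=1$.

Split a chain at its first interior point $k$ with maximal $q_k$. Both pieces are chains of the same kind, and
$$\frac{J_{ik}J_{kj}}{J_{ij}}=\Big(\frac{q_k}{k-i}+\frac{q_k}{j-k}\Big)^2 .$$
Both $k-i$ and $j-k$ are multiples of $q_k$. So for each of the $\ell$ possible values of $q_k$, these ratios sum to at most $4\sum_{t\ge1}t^{-2}<7$. Thus
$$Y_s\le7\ell\sum_{a+b=s-1}Y_aY_b .$$
The $s$th Catalan number is at most $4^s$, so $Y_s\le(28\ell)^s$. Every chain from $0$ to $N$ is of the kind considered, and $J_{0N}=1$. Hence $(J^s)_{0N}\le Y_{s-1}\le\Lambda^s$. ∎

## B Non-strongly-convex Problems

Inequality (6) does not use strong convexity. Also, $\mathcal S_l(0)$ begins with $\mathcal S_{l-1}(0)$. These blocks are therefore prefixes of one infinite schedule, which depends only on $n$ and $L$.

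**Theorem 3.** *Suppose only that $F$ has a minimiser $x^*$. If $k$ is the length of $\mathcal S_l(0)$ for some $l$, then*
$$\mathbb E F(x^k)-F(x^*)\le\frac{L\Psi^0}{2\Sigma_l}=O\Big(\frac{L\Psi^0}{m}\Big(\frac mk\Big)^{1/\theta}\Big),\qquad 1/\theta\approx1.2716 .$$

*Proof.* Take $z=x^*$ in (6), keep only the function value term, and apply Lemma 3. ∎

The silver blocks also adapt to an unknown $\mu$. For $t=1,2,\dots$, run the block $\mathcal S_{\log_2q_t}(0)$. Let $l$ be the least level with $\Sigma_l\ge\kappa$. By Theorem 2, no block increases $\mathbb E\Psi$, and every $2^l$th block halves it. The first $t$ blocks have $O(m\sum_{s\le t}q_s)=O(mt\ln(2t))$ iterations. Taking $t=2^l\lceil\log_2(1/\epsilon)\rceil$ gives $\mathbb E\Psi\le\epsilon\Psi^0$, at the cost of one extra factor $\ln(2t)$ over Theorem 2.
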